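# Correction-Free Incremental BFGS: Local Superlinear Convergence with Logarithmic Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental quasi-Newton methods minimize a sum of $n$ functions in $d$ dimensions with $O(d^2)$ operations per iteration. The analysis of the Sharpened Lazy Incremental Quasi-Newton method (SLIQN) requires nearly exact initial Hessians and a multiplicative correction, and its rate degrades linearly with the condition number $\kappa$. We analyze SLIQN with the correction removed, together with the original IQN method, for smooth, strongly convex summands with Lipschitz Hessians. The initial matrices may be any upper bounds on the initial Hessians, such as $LI$. For that choice, the relative error after $k\ge Ck_*$ epochs is at most $2(Ck_*/k)^{k/2}$, where $k_*\le\min\{n,d\}^2\,d\log(e\kappa)$ and $C$ is an absolute constant. This holds from every starting point for quadratics, and in an explicit neighborhood of the solution in general. We also give examples that mark the limits of this result. The order $k\log k$ of the exponent is optimal among bounds uniform in $n$ and $\kappa$. The published SLIQN rate can fail without the correction. The uncorrected greedy update alone can converge only linearly. Finally, uncorrected SLIQN can cycle from a distant starting point, with $d=1$, $\kappa\le34$ and arbitrarily large $n$.

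## 1 INTRODUCTION

We study the problem

$$x^\star=\arg\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{$\mathcal P$}$$

whose summands are $\mu$-strongly convex and $L$-smooth, with Lipschitz Hessians. Write $\kappa=L/\mu$. Incremental quasi-Newton methods keep a quadratic model of each summand and refresh one model per iteration. An epoch consists of $n$ iterations.

The IQN method of Mokhtari et al. (2018) refreshes a model by the classical BFGS update. SLIQN (Lahoti et al., 2024) adds a greedy update and attains the local rate $(1-1/(d\kappa))^{k(k+1)/2}$ in epoch $k$. This guarantee leaves three gaps.

- It assumes that the initial matrices match the Hessians to relative error $O(1/\kappa)$, so the curvature is already known at the start.
- It inflates the matrices by a correction factor that depends on unknown constants. Lahoti et al. report that SLIQN performs well with this factor turned off, while the purely greedy method is sensitive to it.
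- It gives no more than the greedy update alone, although SLIQN is faster in their experiments.

We therefore ask:

*With no correction and no accurate initial matrices, does incremental BFGS overcome ill-conditioning in a number of epochs that is logarithmic in $\kappa$ and bounded independently of $n$?*

Theorem 1 answers this positively, globally for quadratics and locally in general. It covers IQN, uncorrected SLIQN, every other choice of the second update direction, and every ordering within the epochs. The greedy update alone needs $\Omega(\sqrt\kappa)$ iterations on a two-dimensional quadratic (Proposition 1), so the classical update brings an exponential improvement in $\kappa$.

The difficulty is specific to finite sums. A standard potential shows that each matrix undergoes only $O(d\log\kappa)$ large changes. But one badly overestimated matrix can dominate the sum of all of them, and the summands might take turns doing so for $nd\log\kappa$ epochs. We bound this effect through the total relative variation of the *sum* of the matrices, which we show grows only like $\sqrt k$.

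## 2 RELATED WORK

For a single function, Rodomanov and Nesterov (2021a) introduced greedy updates and the correction, and Jin et al. (2022) combined greedy and classical updates. The closest result to ours is that of Rodomanov and Nesterov (2021b). They prove a local rate of the form $(Cd\log(e\kappa)/k)^{k/2}$ for classical BFGS started from $LI$. Theorem 1 has this form when $n=1$, and we use their potential, a variant of that of Byrd and Nocedal (1989). A recent batch method obtains a global rate $\exp(-\Omega(k^2/d))$ by choosing curvature pairs from extreme eigenvectors (arXiv:2612.45875).

For finite sums, Gao et al. (2020) proposed the Incremental Greedy BFGS method (IGS), which uses a correction. Liu et al. (2024) removed $\kappa$ from the SLIQN rate by switching to symmetric rank-one updates. Their method, LISR, retains the correction and the accurate initialization, and they list an explicit rate for IQN as open. Table 1 compares the guarantees.

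| Method | Correction | Initial matrices | Local error after $k$ epochs |
|---|---|---|---|
| IQN (Mokhtari et al.) | none | nearly exact | superlinear, no explicit rate |
| SLIQN (Lahoti et al.) | required | nearly exact | $(1-1/(d\kappa))^{\Omega(k^2)}$ |
| LISR-1 (Liu et al.) | required | nearly exact | $(1-1/d)^{\Omega(k^2)}$ |
| IQN and SLIQN (this work) | none | any upper bounds | $2(Ck_*/k)^{k/2}$ for $k\ge Ck_*$ |

*Table 1: Guarantees for incremental methods with $O(d^2)$ cost per iteration.*

Two further ideas are borrowed. Lemma 5 is a perturbed form of the incremental majorization argument of Mairal (2015). One step in Lemma 3 uses the log-determinant telescoping familiar from online learning (Hazan et al., 2007).

## 3 NOTATION AND PRELIMINARIES

For $X\succ0$, let $\|v\|_X=\sqrt{v^\top Xv}$. We write $\|\cdot\|_\star$ for the norm given by $\nabla^2f(x^\star)$, and $\|\cdot\|$ for the Euclidean or spectral norm. Epoch $k$ consists of the iterations $(k-1)n<t\le kn$.

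### 3.1 Quasi-Newton Updates

For $B,K\succ0$ and $u\ne0$, define

$$\mathrm{BFGS}(B,K,u)=B-pp^\top+qq^\top,\qquad p=\frac{Bu}{\|u\|_B},\quad q=\frac{Ku}{\|u\|_K}. \tag{1}$$

We set $\mathrm{BFGS}(B,K,0)=B$. The greedy direction $\bar u(B,K)$ is a coordinate vector $e_j$ maximizing $B_{jj}/K_{jj}$.

### 3.2 Incremental Models

After iteration $t$, summand $i$ has a stored point $z_i^t$, a matrix $B_i^t$, and the model

$$g_i^t(x)=f_i(z_i^t)+\langle\nabla f_i(z_i^t),x-z_i^t\rangle+\tfrac12\|x-z_i^t\|_{B_i^t}^2 .$$

Put $G_t=\sum_i g_i^t$ and $S_t=\sum_iB_i^t$. The next iterate is

$$x^{t+1}=\arg\min G_t=S_t^{-1}\sum_i\big(B_i^tz_i^t-\nabla f_i(z_i^t)\big). \tag{2}$$

## 4 THE CORRECTION-FREE ALGORITHM

**Algorithm 1.** Start with $z_i^0=x^0$ and matrices $B_i^0$. In each epoch, visit every index once, in any order. At iteration $t$, with current index $i$:

1. Compute $x^t$ from (2). Put $s_t=x^t-z_i^{t-1}$ and $K_t=\int_0^1\nabla^2f_i(z_i^{t-1}+vs_t)\,dv$.
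2. Set $Q=\mathrm{BFGS}(B_i^{t-1},K_t,s_t)$.
3. Choose any vector $u_t$. Set $B_i^t=\mathrm{BFGS}(Q,\nabla^2f_i(x^t),u_t)$ and $z_i^t=x^t$. Leave the other summands unchanged.

Step 2 needs only $K_ts_t$, which is a difference of gradients. In cyclic order, $u_t=0$ gives IQN, and $u_t=\bar u(Q,\nabla^2f_i(x^t))$ gives SLIQN with its correction parameters set to zero. Using the greedy direction and replacing Step 2 by $Q=B_i^{t-1}$ gives uncorrected IGS.

The matrix $S_t$ changes by rank at most four per iteration, so its inverse can be maintained in $O(d^2)$ operations without lazy rescaling.

## 5 THEORETICAL ANALYSIS OF ALGORITHM 1

### 5.1 Assumptions

**A1.** $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $i$ and $x$.

**A2.** Each $\nabla^2f_i$ is $\tilde L$-Lipschitz.

**A3.** $\nabla^2f_i(x^0)\preceq B_i^0\preceq\Lambda\nabla^2f_i(x^0)$ for all $i$, for some $\Lambda\ge1$.

The choice $B_i^0=LI$ satisfies A3 with $\Lambda=\kappa$. Put $M=\tilde L\mu^{-3/2}$, $A_i=\nabla^2f_i(x^\star)$ and $A=\sum_iA_i$. By A1 and A2, $\|\nabla^2f_i(x)-A_i\|\le\mu M\|x-x^\star\|_\star$. Both matrices dominate $\mu I$, so

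$$e^{-M\|x-x^\star\|_\star}A_i\preceq\nabla^2f_i(x)\preceq e^{M\|x-x^\star\|_\star}A_i. \tag{3}$$

We measure how much the summands differ by

$$\tau_i=\lambda_{\max}(A^{-1}A_i),\qquad \tau=\sum_i\tau_i .$$

Since $\tau_i\le\min\{1,\operatorname{tr}(A^{-1}A_i)\}$, we have $1\le\tau\le\min\{n,d\}$. Define

$$N=d\log(e\Lambda),\qquad m=\min\{n,d,\Lambda\tau\},\qquad k_*=\tau mN,\qquad k_0=\lceil10^5k_*\rceil .$$

### 5.2 Convergence Lemmas

Lemmas 1 and 2 control the individual matrices, and Lemma 3 controls their sum. Lemma 4 turns this into a bound on the steps. Lemma 5 keeps the iterates near the solution until that bound takes effect. The proofs are in Appendix B.

In the lemmas and their proofs, we translate so that $x^\star=0$ and divide every $f_i$ and $B_i^0$ by $n$. This preserves the iteration, A3 and (3), with the same $M$. Now $f=\sum_if_i$ and $\|\cdot\|_\star=\|\cdot\|_A$. Put $R_0=\|x^0\|_\star$ and $\delta_t=x^{t+1}-x^t$. We assume $R_0>0$, since otherwise the iterates never move.

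For an iteration $t$ in epoch $k$, and $1\le j\le k$, let

$$\varepsilon_j=M\max\{\|x^l\|_\star:\ 0\le l\le t,\ (j-2)n<l\le jn\},\qquad \xi(t)=5\sum_{j=1}^k\varepsilon_j .$$

Call $t$ *regular* if $\xi(t)\le1/2$. An *update* is one application of (1), in Step 2 or Step 3.

**Lemma 1.** *Up to iteration $t$, every matrix $B$ held by summand $i$, including the intermediate matrices $Q$, satisfies*

$$e^{-\xi(t)}A_i\preceq B\preceq\Lambda e^{\xi(t)}A_i .$$

*If $t$ is regular, each update $(B,K,u)$ of summand $i$ up to iteration $t$ satisfies $K\preceq2B$ and $K\preceq2\tau_iS$. Here $S$ is the sum of the matrices just before the update.*

The size of an update, measured against its own matrix, is $\theta=\|p-q\|_{B^{-1}}$.

**Lemma 2.** *If $t$ is regular, the updates of any one summand up to iteration $t$ satisfy $\sum\theta^2\le2N$.*

We also measure an update against the sum. Suppose it changes $S$ to $S'$. Put

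$$\lambda_+=\max\{1,\lambda_{\max}(S^{-1}S')\},\qquad\lambda_-=\min\{1,\lambda_{\min}(S^{-1}S')\},\qquad a=\lambda_+-1-\log\lambda_- .$$

Then

$$e^{-a}S\preceq S'\preceq e^aS,\qquad -aS\preceq S'-S\preceq aS. \tag{4}$$

Let $V_t$ be the sum of $a$ over all updates up to iteration $t$. The next lemma is the main estimate.

**Lemma 3.** *If $t$ is regular and lies in epoch $k\ge N$, then $V_t\le47\sqrt{kk_*}$.*

**Lemma 4.** *If $t$ is regular and lies in epoch $k\ge k_0$, then*

$$\sum_{(k-1)n<l\le t}\|\delta_l\|_\star\le\tfrac32\,\rho_k^{\,k}R_0,\qquad\text{where }\ \rho_k=60\sqrt{k_*/k}\le\tfrac15 .$$

**Lemma 5.** *If $MR_0\le1/(200\tau k_0^2)$, then $\|x^t\|_\star\le2R_0$ for all $t\le nk_0+1$.*

**Theorem 1.** *Let A1–A3 hold, and suppose that*

$$M\|x^0-x^\star\|_\star\le\frac1{200\,\tau k_0^2}. \tag{5}$$

*Then, for every choice of orderings and of the vectors $u_t$, all iterates of Algorithm 1 satisfy $\|x^t-x^\star\|_\star\le2\|x^0-x^\star\|_\star$. Moreover, for $k\ge k_0$ and $t>(k-1)n$,*

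$$\|x^t-x^\star\|_\star\le2\Big(\frac{3600\,k_*}{k}\Big)^{k/2}\|x^0-x^\star\|_\star .$$

*For quadratic summands, $M=0$ and (5) holds for every $x^0$.*

**Remark 1.** Under (5), the initialization $B_i^0=LI$ gives relative error $\epsilon$ within

$$O\big(\min\{n,d\}^2\,d\log(e\kappa)+\log(1/\epsilon)\big)$$

epochs. The algorithm needs only an upper bound on $L$, and overestimating $L$ costs only a logarithm.

**Remark 2.** Theorem 1 does not dominate the corrected methods in every regime. Its onset can be cubic in $d$, the neighborhood (5) shrinks polynomially with $d$, and the constants are not optimized. Given accurate initial matrices and a suitable correction, the bounds for SLIQN and LISR are smaller as $k\to\infty$.

## 6 LOWER BOUNDS AND COUNTEREXAMPLES

The proofs for this section are in Appendix C. Here $c$ and $C$ denote positive absolute constants.

### 6.1 Sharpness of the Exponent

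**Theorem 2.** *For every integer $\nu\ge10$ and every $\lambda\in(0,c/\nu]$, there is an instance of A1–A2 with $d=4$, $n=\nu+1$, $\mu=1/2$ and $L=2\nu$, and a point $x^0\neq x^\star$ with*

$$M\sqrt L\,\|x^0-x^\star\|\le C\nu^{3/2}\lambda,$$

*such that the following holds. Started from $B_i^0=\nabla^2f_i(x^0)$, both IQN and uncorrected SLIQN satisfy*

$$\|x^{(k-1)n+1}-x^\star\|_\star\ge\Big(\frac{c\lambda}{\nu^2}\Big)^ke^{-Ck^2/\nu^2}\,\|x^0-x^\star\|_\star\qquad\text{for all }k\ge1.$$

This has two consequences. First, these instances have $\Lambda=1$ and $k_*\le64$, so (5) holds when $\lambda$ is a small absolute multiple of $\nu^{-3/2}$. For $k\ge100$, taking $\nu=\lceil\sqrt k\rceil$ gives relative error at least $(ck^{-7/4})^k$. Hence, for $d=4$, exact initial matrices and starting points satisfying (5), the worst error over all $n$ and $\kappa$ is $\exp(-\Theta(k\log k))$.

Second, fix a large $\nu$ and let $k\to\infty$. The exponent is then $O(k^2/\kappa^2)$, however small $\lambda$ is. So the rate $(1-1/(d\kappa))^{k(k+1)/2}$ of corrected SLIQN does not extend to the uncorrected method.

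### 6.2 The Greedy Update Alone

**Proposition 1.** *Let $n=1$ and $d=2$, and run uncorrected IGS.*

*(a) There is a function satisfying A1–A2 with $\kappa=3$, and starting points arbitrarily close to $x^\star$, for which the ratio of successive errors tends to a positive limit. This holds both for $B^0=\nabla^2f(x^0)$ and for $B^0=LI$.*

*(b) For every $\kappa>1$, there is a quadratic with condition number $\kappa$ and a starting point $x^0\ne x^\star$ for which $B^0=LI$ gives*

$$\|x^k-x^\star\|_\star\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k(k+1)}\|x^0-x^\star\|_\star .$$

Part (a) shows that the greedy method needs its correction to be superlinear, whereas the sharpened method does not. In part (b) we have $M=0$, so the correction would change nothing. Halving the error there takes $\Omega(\sqrt\kappa)$ greedy iterations, against $O(\log(e\kappa))$ for Algorithm 1.

### 6.3 Global Convergence

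Lahoti et al. leave global convergence open. For the uncorrected method, Theorem 1 establishes it on quadratics. It fails in general, even when $n$ is far larger than $\kappa$.

**Proposition 2.** *For every $n$ divisible by $3$, there is an instance of A1–A2 with $d=1$ and $\kappa\le34$, and a point $x^0$, for which uncorrected SLIQN with $B_i^0=f_i''(x^0)$ produces a nonconstant periodic sequence $(x^t)_{t\ge1}$.*

## 7 CONCLUSION AND FUTURE WORK

IQN and SLIQN converge superlinearly without a correction and without accurate initial matrices, globally on quadratics and locally in general. The number of epochs before this begins is logarithmic in $\kappa$ and bounded independently of $n$. We do not know whether the factor $\tau m$ in $k_*$ is necessary. The constant multiplying $k\log k$ in the worst-case exponent is also undetermined: our bounds place it between $1/2$ and $7/4$.

# Appendix

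## A ESTABLISHED RESULTS

Let $B_+=\mathrm{BFGS}(B,K,u)$ with $u\ne0$.

**Fact 1** (Rodomanov and Nesterov, 2022, Lemma 2.1). If $\eta_1^{-1}K\preceq B\preceq\eta_2K$ with $\eta_1,\eta_2\ge1$, then $\eta_1^{-1}K\preceq B_+\preceq\eta_2K$.

**Fact 2** (the secant, determinant and inverse formulas; Nocedal and Wright, 2006, Chapter 6). We have $B_+u=Ku$ and $\det B_+=(\|u\|_K^2/\|u\|_B^2)\det B$. If $P$ is the orthogonal projector onto $(K^{1/2}u)^\perp$, then

$$K^{1/2}B_+^{-1}K^{1/2}-I=P\,(K^{1/2}B^{-1}K^{1/2}-I)\,P .$$

We also use $qq^\top\preceq K$, which is the Cauchy–Schwarz inequality.

## B CONVERGENCE ANALYSIS OF ALGORITHM 1

Iteration $t$ replaces one model by a model centered at $x^t$, and $\nabla G_{t-1}(x^t)=0$. Therefore

$$S_t\delta_t=-r_t,\qquad r_t=(K_t-B_i^{t-1})s_t=(Q-B_i^{t-1})s_t. \tag{6}$$

### B.1 Proof of Lemma 1

By (3), each target matrix $K$ used in epoch $j$ lies between $e^{-\varepsilon_j}A_i$ and $e^{\varepsilon_j}A_i$. Suppose $e^{-\zeta}A_i\preceq B\preceq\Lambda e^\zeta A_i$. By Fact 1, the updated matrix satisfies the same bounds with $\zeta+2\varepsilon_j$ in place of $\zeta$. Initially we may take $\zeta=\varepsilon_1$, and each summand has at most two updates per epoch. So $\zeta\le\xi(t)$ throughout.

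If $t$ is regular, every $\varepsilon_j$ is at most $0.1$. Hence $K\preceq e^{0.6}B\preceq2B$ and $K\preceq e^{0.1}\tau_iA\preceq e^{0.6}\tau_iS\preceq 2\tau_iS$. ∎

### B.2 Proof of Lemma 2

Let

$$\Psi(B;K)=\log\det(K^{-1}B)+\operatorname{tr}(KB^{-1})-d\ \ge0 .$$

For an update, put $h=\|u\|_K/\|u\|_B$ and $b=q^\top B^{-1}q$. Since $p^\top B^{-1}p=1$ and $p^\top B^{-1}q=h$, we have $\theta^2=1-2h+b$. Fact 2 gives

$$\Psi(B;K)-\Psi(B_+;K)=b-1-2\log h\ \ge\ b+1-2h=\theta^2 .$$

Let $K'$ be the next target of the same summand, with $e^{-\eta}K\preceq K'\preceq e^\eta K$. The current matrix $B$ satisfies $K'\preceq2B$, so

$$\Psi(B;K')-\Psi(B;K)\le d\eta+\eta\operatorname{tr}(K'B^{-1})\le3d\eta .$$

Begin the sequence of targets with $\nabla^2f_i(x^0)$, for which $\Psi\le d\log\Lambda$ by A3. Comparing each target with $A_i$ shows that the numbers $\eta$ can be chosen with sum at most $\xi(t)\le1/2$. Telescoping gives $\sum\theta^2\le d\log\Lambda+3d/2\le2N$. ∎

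### B.3 Proof of Lemma 3

For an update of $B$ with current sum $S$, let $\omega=\lambda_{\max}(S^{-1}B)$. This is the largest share of the sum held by $B$ in any direction. By A3 and Lemma 1,

$$\log\det S_0-\log\det S_t\le d(\log\Lambda+0.6)\le N. \tag{7}$$

**Step 1: one update.** Lemma 1 gives $\|q\|_{S^{-1}}^2\le2\tau_i$. Also $S^{-1}\preceq\omega B^{-1}$, so $\|p-q\|_{S^{-1}}\le\theta\sqrt\omega$. For $\|v\|_S=1$,

$$v^\top(S'-S)v=\langle v,q\rangle^2-\langle v,p\rangle^2\le2\langle v,q\rangle\langle v,q-p\rangle\le2\theta\sqrt{2\tau_i\omega}.$$

Thus $\lambda_+-1\le2\theta\sqrt{2\tau_i\omega}$. The matrix $S'-S$ has at most one positive and one negative eigenvalue, so $\det S'/\det S=\lambda_+\lambda_-$. It follows that

$$a\le\log\det S-\log\det S'+4\theta\sqrt{2\tau_i\omega}. \tag{8}$$

**Step 2: the total share.** We claim that

$$\sum\omega\le32mk, \tag{9}$$

where the sum runs over all updates up to iteration $t$. The bounds $\omega\le1$ and $\omega\le e\Lambda\tau_i$ give $\sum\omega\le2nk$ and $\sum\omega\le6\Lambda\tau k$. It remains to prove $\sum\omega\le32dk$.

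Fix an epoch, truncated at $t$ if necessary. Let $S^-$ and $S^+$ be the sums at its start and end. Let $B_{(1)},\dots,B_{(J)}$ be the start-of-epoch matrices of the visited summands, in the order of their visits.

Every update satisfies $B_+\preceq B+K\preceq3B$. Hence $S^+\preceq9S$, where $S$ is the sum just before any visit in this epoch. Define

$$T_j=\tfrac19S^++\sum_{l=j}^JB_{(l)} .$$

Just before visit $j$ we have $T_j\preceq2S$. By concavity of $\log\det$,

$$\omega_j:=\lambda_{\max}(S^{-1}B_{(j)})\le2\operatorname{tr}\big(T_j^{-1}(T_j-T_{j+1})\big)\le2(\log\det T_j-\log\det T_{j+1}).$$

Since $T_1\preceq2S^-$ and $T_{J+1}=S^+/9$,

$$\sum_j\omega_j\le2d\log18+2(\log\det S^--\log\det S^+).$$

The first update of visit $j$ has share $\omega_j$. For the second, write $B=B_{(j)}$ and use $Q\preceq3B$:

$$\frac{v^\top Qv}{v^\top(S-B+Q)v}\le\frac{3v^\top Bv}{v^\top(S+2B)v}\le3\omega_j .$$

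Summing over the epochs and applying (7) gives $\sum\omega\le4(6dk+2N)\le32dk$. This proves (9).

**Step 3: summation.** Lemma 2 gives $\sum\tau_i\theta^2\le2\tau N$. Sum (8), and apply (7), (9) and the Cauchy–Schwarz inequality:

$$V_t\le N+4\sqrt{32mk}\,\sqrt{4\tau N}\le47\sqrt{kk_*}.$$

The last step uses $N\le\min\{k,k_*\}$. ∎

### B.4 Proof of Lemma 4

Put $V_0=0$ and $a_l=V_l-V_{l-1}$. In (6), the matrix $Q-B_i^{l-1}$ is the change of the sum in the first update of iteration $l$. So (4) gives

$$\|\delta_l\|_{S_l}=\|r_l\|_{S_l^{-1}}\le e^{a_l/2}a_l\|s_l\|_{S_{l-1}} .$$

Let $l'$ be the previous visit to the same summand, with $l'=0$ in the first epoch. Then $s_l=\delta_{l'}+\dots+\delta_{l-1}$. Define $D_l=e^{-V_l/2}\|\delta_l\|_{S_l}$. Changing norms by (4), we obtain

$$D_l\le a_l\,(D_{l'}+\dots+D_{l-1}).$$

Let $P_j$ and $b_j$ be the sums of $D_l$ and $a_l$ over epoch $j$, truncated at $t$, and let $P_0=D_0$. For $l$ in epoch $j$, the parenthesis above is at most $P_{j-1}$ plus the earlier terms of $P_j$. Therefore

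$$P_{j-1}+P_j\le P_{j-1}\prod_{l\text{ in epoch }j}(1+a_l),\qquad\text{so}\qquad P_j\le b_je^{b_j}P_{j-1}.$$

The arithmetic–geometric mean inequality now yields

$$\sum_{(k-1)n<l\le t}\|\delta_l\|_{S_l}\le e^{V_t/2}P_k\le\Big(\frac{V_t}{k}\,e^{3V_t/(2k)}\Big)^kD_0 .$$

By Lemma 3, $V_t/k\le47\sqrt{k_*/k}\le0.15$, so the base is at most $\rho_k$. Finally, (3) gives $D_0=\|\nabla f(x^0)\|_{S_0^{-1}}\le e^{0.15}R_0$, and Lemma 1 gives $\|\delta_l\|_\star\le e^{0.25}\|\delta_l\|_{S_l}$. The claim follows from $e^{0.4}<3/2$. ∎

### B.5 Proof of Lemma 5

Put $R=2R_0$, so that $MR\le1/(100\tau k_0^2)$. Suppose that $x^0,\dots,x^t$ lie in the ball $\|x\|_\star\le R$, with $t\le nk_0$. We show that $x^{t+1}$ does too.

By Lemma 1, $B_i^l\succeq e^{-5k_0MR}A_i$ for $l\le t$. For $x$ in the ball, Taylor's theorem and $\|x-z_i^l\|_{A_i}^2\le4\tau_iR^2$ give

$$f_i(x)-g_i^l(x)\le2\big(e^{MR}-e^{-5k_0MR}\big)\tau_iR^2\le\frac{0.14\,\tau_i}{\tau k_0}R^2. \tag{10}$$

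Since $x^l$ minimizes $G_{l-1}$, refreshing summand $i$ at iteration $l$ gives

$$G_l(x^l)\le G_{l-1}(x^{l-1})+f_i(x^l)-g_i^{l-1}(x^l).$$

Sum this over at most $k_0$ epochs. By (3), $G_0(x^0)=f(x^0)\le f(0)+0.13R^2$, so

$$G_t(x^t)\le f(0)+0.27R^2 .$$

On the sphere $\|x\|_\star=R$, inequalities (3) and (10) give $G_t(x)\ge f(0)+0.48R^2$. By convexity, $G_t\le G_t(x^t)$ on the segment from $x^t$ to the minimizer $x^{t+1}$. This segment therefore cannot meet the sphere. ∎

### B.6 Proof of Theorem 1

We first show that if $j\ge k_0$ and iteration $jn$ is regular, then

$$\|x^l\|_\star\le2^{-j}R_0\qquad\text{for }(j-1)n<l\le jn+1. \tag{11}$$

Let $x=x^{jn+1}$ and $\Delta=\tfrac32\,5^{-j}R_0$. By Lemma 4, all points in (11) are within distance $\Delta$ of $x$. These include all stored points $z_i^{jn}$. In particular, $M\|x\|_\star\le0.2$. Since $\nabla G_{jn}(x)=0$,

$$\nabla f(x)=\sum_i(\bar K_i-B_i^{jn})(x-z_i^{jn}),$$

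where $\bar K_i$ is the average Hessian of $f_i$ between $z_i^{jn}$ and $x$. Both matrices in term $i$ lie between $0$ and $2\Lambda\tau_iA$. Hence $\|\nabla f(x)\|_{A^{-1}}\le2\Lambda\tau\Delta$.

By (3), $\langle\nabla f(x),x\rangle\ge\|x\|_\star^2/2$, so $\|x\|_\star\le4\Lambda\tau\Delta$. Every point in (11) thus has norm at most $8\Lambda\tau5^{-j}R_0$. Since $8\Lambda\tau\le2^j$, this proves (11).

Next we show by induction that every $t$ is regular and that $\|x^{t+1}\|_\star\le2R_0$. For $t\le nk_0$, this follows from Lemma 5 and (5). Let $t$ lie in epoch $k>k_0$. The induction hypothesis gives $\varepsilon_j\le2MR_0$ for all $j\le k$. By (11), also $\varepsilon_j\le2^{1-j}MR_0$ for $k_0<j<k$. Therefore

$$\xi(t)\le5(2k_0+3)MR_0\le\tfrac12 .$$

Lemma 4 and (11) then give $\|x^{t+1}\|_\star\le(2^{1-k}+\tfrac32\,5^{-k})R_0\le2R_0$, completing the induction.

By (11), $x^t\to0$. For $k\ge k_0$ and $t>(k-1)n$, summing the remaining steps gives

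$$\|x^t\|_\star\le\tfrac32R_0\sum_{j\ge k}\rho_j^{\,j}\le\frac{3\rho_k^{\,k}}{2(1-\rho_k)}R_0\le2\rho_k^{\,k}R_0 .\qquad∎$$

## C PROOFS FOR SECTION 6

### C.1 Proof of Theorem 2

**The instance.** Choose an orthonormal basis $b_1,\dots,b_4$ with $b_3=(1,1,1,0)/\sqrt3$ and $b_4=e_4$. In this basis, let

$$A_1=\operatorname{diag}(\nu,1,1,1),\qquad A_i=\operatorname{diag}(1,\nu,1,1)\quad(i\ge2).$$

On $U=\operatorname{span}(b_1,b_2)$, use the coordinates $(\sqrt\nu\langle b_1,x\rangle,\langle b_2,x\rangle)$. In these coordinates, the restrictions to $U$ are

$$A_1=I,\qquad A=2\operatorname{diag}(1,\eta^{-2}),\qquad\eta^2=\frac2{1+\nu^2}.$$

Let $x^0=(1,2\eta)\in U$, and let $w_0$ be the unit vector along $(-\eta,1)$. Define a block-diagonal form $E$. It equals $\lambda w_0w_0^\top$ on $U$ in these coordinates, $-4\nu\lambda$ on $b_3$, and $0$ on $b_4$.

Return to the original coordinates. Take $f_i(x)=\frac12x^\top A_ix$ for $i\ge2$, and

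$$f_1(x)=\tfrac12x^\top A_1x+\tfrac12\,\chi\Big(\frac{2(x-x^0)}{\|x^0\|}\Big)(x-x^0)^\top E(x-x^0).$$

Here $\chi$ is a fixed smooth function supported in the unit ball and equal to $1$ near $0$. The added term has Hessian $O(\nu\lambda)$ and third derivative $O(\nu\lambda/\|x^0\|)$. This gives the stated parameter bounds. Also $x^\star=0$, $\nabla f_1(x^0)=A_1x^0$ and $B_1^0=A_1+E$.

**Reduction to the plane.** The models with $i\ge2$ are exact, so by (6) only summand 1 moves the iterate. Let $z_k=x^{(k-1)n+1}$ and $z_0=x^0$. We verify below that each $z_k$ with $k\ge1$ is outside the support of the added term. All updates of summand 1 then act as updates with target $A_1$.

By induction, the iterates lie in $U$ and only the $U$-block of $B_1$ changes. By Fact 2, after epoch $k$ this block is $I+\lambda_kw_kw_k^\top$. Here $\lambda_0=\lambda$, the $w_k$ are unit vectors, and

$$w_{k+1}\perp z_{k+1}-z_k,\qquad\frac{\lambda_{k+1}}{1+\lambda_{k+1}}=\frac{\lambda_k}{1+\lambda_k}\langle w_k,w_{k+1}\rangle^2. \tag{12}$$

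The greedy update does nothing. Indeed, in the original coordinates, the first three diagonal entries of $Q-A_1$ are at most $\nu\lambda-4\nu\lambda/3<0$. The greedy rule therefore selects $e_4$, along which $Q$ is already exact.

Equation (2) becomes

$$z_{k+1}=\frac{\lambda_k\langle w_k,z_k\rangle}{1+\lambda_kw_k^\top A^{-1}w_k}\,A^{-1}w_k. \tag{13}$$

**The planar dynamics.** Write $z_k=y_k(1,\eta\phi_k)$, let $w_k$ be parallel to $(-\eta\psi_k,1)$, and put $\pi_k=y_{k+1}/y_k$. Equations (12) and (13) give

$$\phi_{k+1}=-\frac1{\psi_k},\qquad\psi_{k+1}=\frac{\phi_k-\pi_k\phi_{k+1}}{1-\pi_k},$$

$$|\pi_k|=\frac{\lambda_k\eta^2|\psi_k|\,|\phi_k-\psi_k|}{2(1+\eta^2\psi_k^2)(1+\lambda_kw_k^\top A^{-1}w_k)},\qquad 1-\langle w_k,w_{k+1}\rangle^2=\frac{\eta^2(\psi_{k+1}-\psi_k)^2}{(1+\eta^2\psi_k^2)(1+\eta^2\psi_{k+1}^2)} .$$

With $\pi_k$ replaced by $0$, the slopes follow the cycle

$$(\bar\phi_k,\bar\psi_k):\quad(2,1)\to(-1,2)\to(-\tfrac12,-1)\to(1,-\tfrac12)\to(2,1).$$

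On this cycle, $|\bar\phi_k-\bar\psi_k|\ge1/2$. Let

$$\zeta_k=\max\{|\log(\phi_k/\bar\phi_k)|,\ |\log(\psi_k/\bar\psi_k)|\},$$

so that $\zeta_0=0$. As long as $\zeta_k\le1/100$, the formulas above imply

$$c\lambda_k\eta^2\le|\pi_k|\le C\lambda_k\eta^2,\qquad\zeta_{k+1}\le\zeta_k+C|\pi_k|,\qquad e^{-C\eta^2}\le\langle w_k,w_{k+1}\rangle^2\le e^{-c\eta^2}.$$

By (12), $\tfrac12\lambda e^{-Ck\eta^2}\le\lambda_k\le2\lambda e^{-ck\eta^2}$. The partial sums of $|\pi_k|$ are therefore at most $C\lambda$. For small $\lambda$, this keeps $\zeta_k\le1/100$ for all $k$.

It also gives $|y_k|\le C\lambda$ for $k\ge1$. Hence $\|z_k\|<\|x^0\|/2$ in the original coordinates, which is the support condition used above.

Finally, $\|z_k\|_A^2=2y_k^2(1+\phi_k^2)$. Multiplying the lower bounds on $|\pi_j|$ for $j<k$ proves the theorem. ∎

### C.2 Proof of Proposition 1

**(a)** Let $f(x)=\varphi(x_1)+\frac34x_2^2$, where $\varphi'(0)=0$ and $\varphi''(y)=1-\frac12\sin y$. Start at $(y_0,0)$ with $0<y_0\le1/2$ and $B^0=\nabla^2f(x^0)$. Put $b=\varphi''(y_0)\ge0.76$.

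For $0<|y|\le y_0$, we have $b<\varphi'(y)/y\le1.24$. The map $y\mapsto y-\varphi'(y)/b$ thus multiplies $y$ by a number in $[-0.64,0)$. At every later iterate, the first diagonal ratio $b/\varphi''(y)$ is below $1$, while the second equals $1$. The greedy rule always selects $e_2$, and the matrix never changes. The ratio of successive errors tends to $1/b-1>0$.

For $B^0=\frac32I$, the first iterate is $(y_1,0)$ with $0<y_1<y_0$. The first update selects $e_1$ and produces $\nabla^2f(x^1)$, so the previous case applies.

**(b)** Let $\gamma=(\kappa-1)/(\kappa+1)$ and $f(x)=\frac12(x_1^2+2\gamma x_1x_2+x_2^2)$, with $x^0=(1,-1)$. The directions $A$-orthogonal to $e_1$ and $e_2$ are $(\gamma,-1)$ and $(1,-\gamma)$. Among these two directions and $(1,-1)$, the absolute cosines in the $A$-inner product are $\gamma$ or $\sqrt{(1+\gamma)/2}\ge\gamma$.

Work in coordinates where $A=I$. By Fact 2, $I-(B^k)^{-1}=h_kv_kv_k^\top$, where $v_k$ is a unit vector in one of these three directions. The vector $v_0$ is parallel to $x^0$, and

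$$h_0=1-1/\kappa\ge\gamma,\qquad h_{k+1}\ge\gamma^2h_k .$$

Since $x^{k+1}=h_k\langle v_k,x^k\rangle v_k$, we get $\|x^{k+1}\|_\star\ge\gamma^{2k+2}\|x^k\|_\star$. Multiplying these inequalities proves the claim. ∎

### C.3 Proof of Proposition 2

In one dimension, Step 3 sets $B_i^t=f_i''(x^t)$. We prescribe derivatives along an orbit and then interpolate them.

Let $H\in(15,16)$ solve $(H-1)^3=3(2H+1)^2$, that is, $H^3-15H^2-9H-4=0$. This cubic has no rational root, so $H$ has degree three over $\mathbb Q$.

Split the indices into three equal consecutive groups $g=0,1,2$. Divide time into blocks of $n/3$ iterations, so that block $j\ge0$ visits group $j\bmod3$. Set

$$(c_0,c_1,c_2)=(H,1,1),\qquad(w_0,w_1,w_2)=(1,H,H).$$

At each visit to a summand of group $g$, prescribe $f_i'(x)=c_gx$. Prescribe $f_i''(x)=c_g$ in even blocks and $f_i''(x)=w_g$ in odd blocks.

**The orbit.** Put $v_{-1}=(H-1)/(H+2)$ and $v_{-3}=v_{-1}-1$. Let the initial model derivatives of the three groups be

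$$Hv_{-3}+(x-v_{-3}),\qquad x,\qquad v_{-1}+H(x-v_{-1}). \tag{14}$$

Their sum vanishes at $x^1=v_{-1}$.

In an odd block $j$, each replaced model has derivative $c_gx$. By (6), the iterate stays constant; call its value $v_j$. In an even block $j$, each replaced model is centered at $v_{j-3}$. Equation (6) then shows that iteration $t$ multiplies $x-v_{j-3}$ by $S_{t-1}/S_t$.

For $j\equiv0,2,4\pmod6$, the products of these factors over the block are, respectively,

$$\frac{H+2}{2H+1},\qquad\frac{3H}{2H+1},\qquad\frac{H+2}3 .$$

Put $\beta=(H-1)/(2H+1)$. The ratio $(v_{j+1}-v_{j-1})/(v_{j-1}-v_{j-3})$ therefore equals $-\beta$, $\beta$ and $(H-1)/3$ in the three cases. The product of these numbers is $-1$, so $v_5-v_3=-1$.

The model equation after block 5 now gives $v_5=-v_{-1}$, and hence $v_3=-v_{-3}$. The orbit changes sign after six blocks and has period twelve blocks.

**Consistency.** No summand may be visited at the same point in both an odd and an even block. Numerically, $v_{-1}\approx0.83$, $v_1\approx0.38$ and $v_3\approx0.17$. The iterate moves monotonically within each block.

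- Group 0 has odd visits at $\pm v_3$, and even visits with $v_1\le|x|\le v_{-1}$.
- Group 2 has odd visits at $\pm v_{-1}$, and even visits with $v_3\le|x|\le v_1$.
- Group 1 has odd visits at $\pm v_1$, where $v_1=(H-1)^2/((H+2)(2H+1))$.

Up to sign, the even visits of group 1 are at

$$v_1-\frac{\beta^2(H+2)}{H+2-(H-1)\varrho},\qquad\varrho\in\mathbb Q\cap[0,1).$$

Such a point differs from $v_1$. It equals $-v_1$ only if

$$2(2H+1)\big(H+2-(H-1)\varrho\big)=(H+2)^2 .$$

This is a nontrivial rational equation for $H$ of degree at most two, which is impossible.

**Interpolation.** Choose a large $x^0$, and prescribe $f_i'(x^0)$ and $f_i''(x^0)$ to match the lines (14). Each summand now has finitely many prescribed points. All prescribed second derivatives lie in $(1/2,17)$. So do all difference quotients of $f_i'$ between consecutive points: they equal $c_g$, or tend to $1$ or $H$ as $x^0\to\infty$.

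We can therefore choose a smooth $f_i''$ with values in $[1/2,17]$, constant outside a compact set, with the prescribed point values and the prescribed integrals between consecutive points. The resulting functions satisfy A1–A2 with $\kappa\le34$ and generate the orbit above. ∎
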